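# The Cost of Gaussian Mixture Approximation for Infinite-Dimensional Inverse Problems with Curved Forward Maps, Sparse Data and Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixtures serve as proposals, and as likelihood-free mutation steps in sequential Monte Carlo (SMC), for Bayesian inverse problems on function spaces. We determine how large such a mixture must be when the data are sparse and accurate. We consider a Gaussian prior, a fixed number $m$ of observations with noise level $\sigma\le1$, and data drawn from the model. The forward map is assumed to be regular and curved: in every data direction, its second derivative has a spectrum of order $k^{-a}$ relative to the prior, with $a>1$. Put $b=a-1/2$. At fixed accuracy and confidence, we prove that the best mixture of $M\ge3$ Gaussians needs of the order of
$$\max\{1,(\sigma(\log M)^{b})^{-m}\}$$
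proposals per posterior sample. The weights, means and covariances are arbitrary and may depend on the data. Approximation in total variation takes $\exp(\Theta(\sigma^{-1/b}))$ components as $\sigma\to0$, and polynomially many components improve on prior sampling by at most a polylogarithmic factor. We verify the assumptions for lognormal Darcy flow on a cube with point observations, a Matérn-type prior and a nonvanishing source. For the two-dimensional benchmark with prior covariance $(I-\Delta)^{-2}$, the number of components is $\exp(\Theta(\sigma^{-2/3}))$.

## 1 Introduction

In many inverse problems for partial differential equations (PDEs), an unknown function is inferred from a few accurate measurements. The Bayesian approach describes the remaining uncertainty by a posterior measure on a function space [10]. Each likelihood evaluation costs a PDE solve, so it is attractive to replace the posterior by a measure that can be sampled directly. Gaussian mixtures are a natural choice, since they can represent several modes and remain well defined under mesh refinement.

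Pinski, Simpson, Stuart and Weber [21] studied best approximation by Gaussians and their mixtures on function spaces. Feng and Li [12] used mixtures in an independence sampler. Lu, Jia and Meng [16] introduced a preconditioned Crank–Nicolson kernel with mixture noise (pCN-GM), and an SMC method whose mutation step simply draws from a fitted mixture (SMC-GM). They supported the latter by proving that Gaussian mixtures approximate posteriors with continuous potentials arbitrarily well in total variation. They left the size of the error open. In particular, their theorem does not say how the mixture must grow as tempering makes the likelihood sharper.

The available quantitative results concern other regimes.

- In one dimension, Ma, Wu and Yang [18] found sharp rates for approximating Gaussian location mixtures by finite mixtures.
- In Hilbert spaces, López-Montero, Álvarez-López and Matabuena [15] obtained the rate $M^{-1/2}$ in maximum mean discrepancy. This distance does not control importance weights or acceptance rates.
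- In finite dimensions, if the posterior concentrates at finitely many nondegenerate points, one Gaussian per point suffices as the noise vanishes [17, 22]. Egéa, Gu, Rudolf and Sprungk [11] recently gave conditions under which the resulting samplers have efficiency tending to one. By contrast, the cost of importance sampling from the prior grows as a power of $1/\sigma$ [1].

With sparse data the posterior concentrates near a level set of the forward map, which has finite codimension and is usually curved. Curvature is known to defeat a single Laplace approximation [22], and it motivates samplers that follow the level set [3]. To our knowledge, the number of Gaussians needed to overcome it in function space has not been determined.

There are three difficulties. First, a lower bound must cover every covariance operator, including those aligned with the level set. Second, it must hold at arbitrarily small scales, so a Taylor expansion with an additive remainder is not enough. Third, for Darcy flow the prior samples can be rough, and point observations make the second derivative singular.

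Our contributions are as follows. Throughout, $m$ is fixed, the data are drawn from the model, and the bounds hold with any prescribed probability less than one.

1. Under Assumptions 2.1, we find the optimal sampling cost of a Gaussian mixture, up to constants. If there are at most $M$ components, and each is substantially narrower than the prior in at most $n$ directions, the cost is
$$\max\{1,(\sigma L^b)^{-m}\},\qquad L=\min\{n,\log M\}.$$
2. Under the same assumptions, if $\log M=o(\sigma^{-1/b})$, the mixture fitted by SMC-GM is asymptotically singular to the posterior. The acceptance rate of pCN-GM with a fixed step size then tends to zero.
3. We prove Assumptions 2.1 for Darcy flow on $(0,1)^d$ with a bounded nonvanishing source, any distinct interior observation points, and prior covariance $(I-\Delta)^{-\alpha}$, $\alpha>d/2$. Here $b=2\alpha/d-1/2$.

The mechanism is a conflict between fitting the data and covering the posterior. A Gaussian that is narrow in only $n$ directions still sees quadratic fluctuations of the forward map of size $(\sum_{k>n}k^{-2a})^{1/2}\asymp n^{-b}$. It can therefore fit the data only if $n\gtrsim\sigma^{-1/b}$. But a Gaussian that is narrow in $n$ directions covers only a fraction $e^{-cn}$ of the posterior.

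Section 2 states the general results. Subsection 2.1 fixes the setting, Subsection 2.2 gives the key estimate, Subsection 2.3 contains the matching bounds, and Subsection 2.4 treats the two algorithms. Section 3 concerns Darcy flow, and Section 4 discusses the scope of the results. The proofs are collected in Appendix A.

## 2 Gaussian mixture approximation with small noise

### 2.1 Problem overview

Let $\mu_0$ be a centered Gaussian measure on a separable Banach space $(X,\|\cdot\|)$, with infinite-dimensional Cameron–Martin space $E$. Let $\mathcal F:X\to\mathbb R^m$ be the forward map and let $0<\sigma\le1$. The data are
$$y=\mathcal F(u^\dagger)+\sigma\zeta,\qquad u^\dagger\sim\mu_0,\quad \zeta\sim N(0,I_m),\tag{2.1}$$
with $u^\dagger$ and $\zeta$ independent. Writing $\varphi_\sigma$ for the density of $N(0,\sigma^2I_m)$, the posterior is
$$\mu^y(du)=\frac{\varphi_\sigma(y-\mathcal F(u))}{Z(y)}\,\mu_0(du),$$
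where $Z$ is the probability density of $y$.

**Assumptions 2.1.** There are $a>1$ and a Hilbert space $Y$, in which $X$ is continuously embedded, with the following properties.

(a) $E$ has an orthonormal basis $\{\psi_k\}$ that is orthogonal in $Y$ and satisfies $\lambda_k:=\|\psi_k\|_Y^2\le k^{-a}$.

(b) $\mathcal F\in C^2(X;\mathbb R^m)$. The map $u\mapsto D^2\mathcal F(u)$ is continuous, and bounded on bounded subsets of $X$, for the norm
$$\|B\|_{Y}:=\sup\{|B[h,h']|:\ h,h'\in X,\ \|h\|_Y,\|h'\|_Y\le1\}.$$

(c) For $\mu_0$-almost every $u$ and every unit vector $\theta\in\mathbb R^m$, there is $\kappa=\kappa(u,\theta)>0$ such that, for each $k\ge1$, $E$ has a $k$-dimensional subspace on which
$$|\theta\cdot D^2\mathcal F(u)[h,h]|\ge\kappa k^{-a}\|h\|_E^2 .$$

We set $b=a-1/2$. Constants $c,C$ may depend on the model and on stated tolerances. They never depend on $\sigma$, $y$ or the size of a mixture.

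**Remark 2.2.** A constant factor in (a) can be absorbed into the norm of $Y$. Conditions (a) and (b) imply that the singular values of $\theta\cdot D^2\mathcal F(u)$ on $E$ are $O(k^{-a})$, and (c) says that they decay no faster. No uniformity in $u$ is required in (c). The condition concerns the curvature of $\mathcal F$, which the rank-$m$ Gauss–Newton Hessian ignores. It fails for linear maps, whose posteriors are Gaussian.

We recall some facts about Gaussian measures [7, Chapters 2, 3 and 6]. Let $\xi_k$ be independent standard normal variables. For every orthonormal basis $\{e_k\}$ of $E$, the series $\sum\xi_ke_k$ converges almost surely in $X$ and has law $\mu_0$. We denote the measurable coordinate functionals by $\hat e_k$. By the Feldman–Hájek theorem, a Gaussian measure $\nu$ is either singular or equivalent to $\mu_0$. In the second case it is the law of
$$u=z+\sum_{k\ge1}\sqrt{t_k}\,\xi_ke_k\tag{2.2}$$
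for some such basis, some $z\in E$, and some $t_k>0$ with $\sum(t_k-1)^2<\infty$.

Define the *contraction rank*
$$r(\nu)=\#\{k:t_k<1/2\},$$
and put $r(\nu)=\infty$ if $\nu$ is singular to $\mu_0$. We order the basis so that the indices with $t_k<1/2$ come first. An equivalent Gaussian whose covariance is a rank-$n$ update of the prior covariance has $r(\nu)\le n$.

For $3\le M\le\infty$ and $1\le n\le\infty$, not both infinite, let $\mathrm{GM}(M,n)$ be the set of mixtures of at most $M$ Gaussians with contraction rank at most $n$. The value $n=\infty$ allows all Gaussian components. The value $M=\infty$ allows arbitrary mixing distributions. Put
$$L=\min\{n,\log M\}\ge1 .$$

We measure the quality of an approximation $q$ of $\mu$ by
$$K_\varepsilon(\mu,q)=\inf\{K\ge1:\ \mu(A)\le Kq(A)+\varepsilon\ \text{ for all Borel }A\}.$$
Thus $K_\varepsilon(\mu,q)=1$ exactly when $d_{\rm TV}(\mu,q):=\sup_A|\mu(A)-q(A)|\le\varepsilon$.

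In general, $K_\varepsilon$ is the number of proposals needed per sample; compare [6, 9]. A procedure that returns one of $K$ points, each with law $q$, has output law at most $Kq$. It needs $K\ge K_\varepsilon$ to reach total variation error $\varepsilon$. Conversely, rejection sampling from the measure $\min\{\mu,K_\varepsilon q\}$ reaches that error with at most $K_\varepsilon/(1-\varepsilon)$ proposals on average.

### 2.2 Anti-concentration of the forward map

The key estimate says that fixing any $n$ coordinates cannot localize the predicted data more precisely than $n^{-b}$.

**Theorem 2.3.** *Let Assumptions 2.1 hold and let $\eta>0$. There is an open set $G\subset X$ with $\mu_0(G)\ge1-\eta$, and for each $t\in(0,1]$ a constant $C$, with the following property. Let $u$ have the form (2.2), with any orthonormal basis, any $z\in X$, and any bounded sequence $t_k\ge0$. Suppose that $n\ge1$ and $t_k\ge t$ for all $k>n$. Then, for every event $A$ determined by $\xi_1,\dots,\xi_n$,*
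$$\mathbb E\big[1_A\,1_G(u)\,\varphi_\sigma(y-\mathcal F(u))\big]\le Cn^{bm}\,\mathbb P(A)\qquad\text{for all }y\in\mathbb R^m,\ \sigma>0 .$$

The proof is in Appendix A.1. Bounding a density by Gaussian integration by parts is a classical method of Malliavin calculus [4, 20]. What is needed here is the sharp power of $n$, uniformly over the mean and the fixed directions.

### 2.3 Sharp approximation theory of Gaussian mixtures

We begin with the lower bound. Probabilities in the following statements refer to the data (2.1).

**Theorem 2.4.** *Let Assumptions 2.1 hold and let $\varepsilon\in(0,1/2)$. There is $C$ such that, for each $\sigma\in(0,1]$, the following statements hold with probability at least $1-\varepsilon$.*

*(a) There is a Borel set $S_y$ with $\mu^y(S_y)\ge1-\varepsilon/2$ such that*
$$q(S_y)\le C(\sigma n^b)^m\qquad\text{for all finite }n\ge1\text{ and all }q\in\mathrm{GM}(\infty,n).$$

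*(b) For all $(M,n)$ and every $q\in\mathrm{GM}(M,n)$, there is a Borel set $A$ with*
$$\mu^y(A)\ge1-\varepsilon,\qquad q(A)\le C(\sigma L^b)^m .$$

The exceptional set of data does not depend on $q$. The theorem therefore covers every method of fitting the mixture.

For the upper bound, we split the prior into Gaussians on which $\mathcal F$ is nearly affine.

**Lemma 2.5.** *Let Assumptions 2.1(a),(b) hold and let $\eta\in(0,1)$. There is $C_0$ such that, for every integer $\ell\ge1$, there are $M_0\le e^{C_0\ell}$ Gaussians $\nu_j$ and continuous affine maps $\mathcal F_j:X\to\mathbb R^m$ with*
$$d_{\rm TV}\Big(\mu_0,\frac1{M_0}\sum_j\nu_j\Big)\le\eta,\qquad \frac1{M_0}\sum_j\nu_j\big(|\mathcal F-\mathcal F_j|>C_0\ell^{-b}\big)\le\eta .$$
*Each $\nu_j$ is equivalent to $\mu_0$ and differs from it only in the coordinates along $\psi_1,\dots,\psi_\ell$.*

We then apply the Gaussian sum update of Alspach and Sorenson [2], with the noise inflated to the size of the linearization error.

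> **Algorithm 1** (a mixture of optimal order)
>
> 1. **Input:** data $y$, noise level $\sigma$, an integer $\ell$ and a tolerance $\eta$.
> 2. (Splitting) Take $\nu_j,\mathcal F_j$ from Lemma 2.5 and set $\tau=\max\{\sigma,C_0\ell^{-b}\}$.
> 3. (Update) Let $\nu_j^y(du)\propto\varphi_\tau(y-\mathcal F_j(u))\,\nu_j(du)$, which is Gaussian.
> 4. (Weighting) Let $w_j\propto\int\varphi_\tau(y-\mathcal F_j(u))\,\nu_j(du)$, with $\sum_jw_j=1$.
> 5. **Output:** $q^y=\sum_jw_j\nu_j^y$.

**Theorem 2.6.** *Let Assumptions 2.1(a),(b) hold and let $\varepsilon\in(0,1/2)$. There is $C$ such that, for each $\sigma\in(0,1]$ and each $(M,n)$, there are mixtures $q^y\in\mathrm{GM}(M,n)$ satisfying, with probability at least $1-\varepsilon$,*
$$K_\varepsilon(\mu^y,q^y)\le C\max\{1,(\sigma L^b)^{-m}\}.$$
*If $\sigma L^b\ge C$, they satisfy $d_{\rm TV}(\mu^y,q^y)\le\varepsilon$ with that probability. All components are equivalent to the prior.*

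The two theorems give our main result.

**Theorem 2.7.** *Let Assumptions 2.1 hold and let $\varepsilon\in(0,1/2)$. There are $c,C,\sigma_0>0$ with the following properties.*

*(a) For each $\sigma\in(0,1]$ and each $(M,n)$, with probability at least $1-2\varepsilon$,*
$$c\max\{1,(\sigma L^b)^{-m}\}\le\inf_{q\in\mathrm{GM}(M,n)}K_\varepsilon(\mu^y,q)\le C\max\{1,(\sigma L^b)^{-m}\}.$$

*(b) Let $M_\varepsilon(y)$ be the least number of components of a Gaussian mixture within total variation distance $\varepsilon$ of $\mu^y$. For each $\sigma\le\sigma_0$, with probability at least $1-2\varepsilon$,*
$$\exp(c\sigma^{-1/b})\le M_\varepsilon(y)\le\exp(C\sigma^{-1/b}).$$

**Remark 2.8.** The prior itself has cost of order $\sigma^{-m}$. Hence no single Gaussian improves on the prior by more than a constant factor. A mixture of size polynomial in $1/\sigma$ gains at most a factor $C(\log(1/\sigma))^{bm}$ as $\sigma\to0$.

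Since $\varepsilon$ is arbitrary, there is also a threshold. As $\sigma\to0$, the best total variation error tends to $1$ in probability if $\sigma L^b\to0$, and to $0$ if $\sigma L^b\to\infty$.

### 2.4 Consequences for SMC-GM and pCN-GM

The last step of SMC-GM [16] draws $N$ particles from a random fitted mixture $q$. Let $\mu^N$ be their empirical measure. The error in [16] is measured by
$$d(\mu^N,\mu^y)=\sup_{|f|\le1}\big(\mathbb E|\mu^N(f)-\mu^y(f)|^2\big)^{1/2},$$
where the expectation is over the algorithm, for fixed data.

Given a mixture $\sum_jw_j\mathcal N(z_j,\mathcal C_j)$ with components equivalent to the prior, pCN-GM is the Metropolis–Hastings kernel with proposal
$$Q(u,\cdot)=\sum_jw_j\,\mathcal N\big(\gamma u+(1-\gamma)z_j,\ \beta^2\mathcal C_j\big),\qquad\gamma=\sqrt{1-\beta^2}.$$
The case $\beta=1$ is the independence sampler of [12].

**Theorem 2.9.** *Let Assumptions 2.1 hold, and fix $\varepsilon\in(0,1/2)$ and $\beta\in(0,1]$. There is $C$ such that, for each $\sigma\in(0,1]$, the following hold with probability at least $1-\varepsilon$.*

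*(a) Every realization $q\in\mathrm{GM}(M,n)$ of the mixture fitted by SMC-GM satisfies*
$$d_{\rm TV}(q,\mu^y)\ge1-\varepsilon-C(\sigma L^b)^m.$$

*(b) If the fitted components always have contraction rank at most $n$, where $1\le n<\infty$, then for any numbers of particles, layers and components,*
$$d(\mu^N,\mu^y)\ge1-\varepsilon-C(\sigma n^b)^m .$$

*(c) For every finite $M\ge3$, every pCN-GM kernel with at most $M$ components has stationary acceptance probability at most*
$$\varepsilon+C\big(\sigma(\log(M/\sigma))^b\big)^m .$$

The fitting procedure of [12], which is used in [16], changes the prior only in a chosen number $n$ of leading modes. Part (b) shows that this number must grow at least like $\sigma^{-1/b}$, although there are only $m$ observations. Additional particles do not remove this bias.

## 3 Application to an elliptic PDE inverse problem

**Basic setting.** Let $\Omega=(0,1)^d$, $d\ge1$, and consider
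$$-\nabla\cdot(e^{u}\nabla w)=f\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega,\qquad \mathcal F(u)=(w(x_1),\dots,w(x_m)).\tag{3.1}$$
We assume the following.

- The points $x_1,\dots,x_m\in\Omega$ are distinct.
- The source $f\in L^\infty(\Omega)$ does not vanish almost everywhere on any nonempty open set.
- The prior is $\mathcal N(0,(I-\Delta)^{-\alpha})$, where $\alpha>d/2$ and $\Delta$ is the Neumann or Dirichlet Laplacian.

Prior samples are Hölder continuous of every order below $\min\{1,\alpha-d/2\}$ [10]. Fix such an order $s>0$ and let $X$ be the closure of the smooth functions in $C^s(\overline\Omega)$. Then $X$ is separable and $\mu_0(X)=1$.

**Theorem 3.1.** *In this setting, Assumptions 2.1 hold with $a=2\alpha/d$, and condition (c) holds at every $u\in X$. Consequently, all results of Section 2 hold with $b=2\alpha/d-1/2$.*

**The two-dimensional benchmark.** The Darcy examples of [16] have $d=2$, $\alpha=2$ and $f=1$, so $b=3/2$. In the sense of Theorem 2.7,
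$$\log M_\varepsilon(y)\asymp\sigma^{-2/3},\qquad \inf_{q\in\mathrm{GM}(M,\infty)}K_\varepsilon(\mu^y,q)\asymp\max\{1,(\sigma(\log M)^{3/2})^{-m}\}.$$
The exponent $2/3$ does not depend on the number or location of the sensors. One pressure measurement already produces it.

**Remark 3.2.** One may allow all Gaussian components on $L^2(\Omega)$. A component not carried by $X$ is singular to the prior, and Appendix A.2 discards it in the same way as any other singular component.

## 4 Discussion

For curved forward maps with sparse data, we have determined the size of the mixtures whose existence is asserted by the density theorem of [16]. The size is governed by the Hilbert–Schmidt tail of the curvature of the forward map. The argument makes no use of multimodality. It shows that a method can be well defined on function space and still need exponentially many components, in a power of $1/\sigma$, for a problem that rejection sampling solves with $O(\sigma^{-m})$ forward evaluations.

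The results have several limits. The constants depend on $m$ and $\varepsilon$ and are not explicit, so the theorems do not contradict the experiments of [16] at a fixed noise level on a coarse mesh. The lower bound on the number of components concerns total variation and sampling cost; posterior means may be much easier to approximate. Theorem 2.9(c) is for a fixed step size. General state-dependent proposals and nonlinear transports of Gaussians are not covered. It remains open to determine the dependence on $m$ when the number of observations grows as the noise decreases.

## Appendix A Proofs of the results in the main text

### A.1 Proof of Theorem 2.3 (anti-concentration)

We first prove a local statement. Orthogonality refers to $E$.

**Lemma A.1.** *Let Assumptions 2.1(a),(b) hold, and let (c) hold at $u_0$. There is $\delta>0$, and for each $t\in(0,1]$ a constant $C$, with the following property. For every $n\ge1$ and every subspace $U\subset E$ of dimension at most $n$, there is a finite-dimensional subspace $W\perp U$ such that $h\sim N(0,tI_W)$ satisfies*
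$$\mathbb E\big[1_{\{\|z+h-u_0\|<\delta\}}\,\varphi_\sigma(y-\mathcal F(z+h))\big]\le Cn^{bm}$$
*for all $z\in X$, $y\in\mathbb R^m$ and $\sigma>0$.*

*Proof.* By enlarging $C$, we may assume $n\ge3m+3$. Put $\rho=n^{-b}$. All constants below are independent of $n,U,z,y,\sigma$.

**Step 1: choice of $W$.** Let $V_0$ be the orthogonal complement of $U+\operatorname{span}\{\psi_1,\dots,\psi_n\}$. It has codimension at most $2n$, and
$$\|h\|_Y^2\le n^{-a}\|h\|_E^2,\qquad h\in V_0.\tag{A.1}$$
For a unit vector $\theta$, apply (c) with $k=3n$ and intersect the resulting subspace with $V_0$. This gives an $n$-dimensional subspace $V_\theta\subset V_0$ on which
$$\pm\,\theta\cdot D^2\mathcal F(u_0)[h,h]\ge2\kappa_\theta n^{-a}\|h\|_E^2 .\tag{A.2}$$
Here $\kappa_\theta>0$ does not depend on $n$ or $U$. The sign is constant on $V_\theta$, because a quadratic form with no nontrivial zero is definite.

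By (b), there is $\delta_\theta>0$, also independent of $n$ and $U$, such that
$$\|\theta'\cdot D^2\mathcal F(u)-\theta\cdot D^2\mathcal F(u_0)\|_Y\le\kappa_\theta\qquad\text{if }|\theta'-\theta|<\delta_\theta,\ \|u-u_0\|<2\delta_\theta .$$
For these $\theta'$ and $u$, (A.1) shows that (A.2) persists with $\kappa_\theta$ in place of $2\kappa_\theta$. Cover the unit sphere by finitely many of these neighborhoods, with centers $\theta_1,\dots,\theta_J$. Put
$$\delta=\min_j\delta_{\theta_j},\qquad W=\sum_jV_{\theta_j}.$$
Then $W\subset V_0$ and $N:=\dim W\le Jn$.

Write $h=\sqrt t\sum_{i\le N}\xi_iw_i$ in an orthonormal basis of $W$. Define $f(\xi)=\mathcal F(z+h)$ and the open convex set
$$\mathcal D=\{\xi\in\mathbb R^N:\|z+h-u_0\|<2\delta\}.$$
There are constants $B\ge1$ and $\kappa>0$ such that on $\mathcal D$:

1. $\|Df\|\le B$.
2. $\|D^2f\|_{\rm HS}\le C\rho$. Indeed, each of the $m$ Hessians has size at most $Jn$ and operator norm at most $Cn^{-a}$.
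3. For each unit $\theta$, there is an $n$-dimensional subspace of $\mathbb R^N$ along which $\theta\cdot f$ is uniformly convex or uniformly concave, with modulus $\kappa n^{-a}$.

**Step 2: the gradient is rarely degenerate.** Let
$$s(\xi)=\min_{|\theta|=1}|\nabla(\theta\cdot f)(\xi)|.$$
Fix a unit $\theta$ and $0<\tau\le1$. Consider two points of $\mathcal D\cap\{|\nabla(\theta\cdot f)|\le2\tau\rho\}$ whose difference lies in the subspace from property 3. By that property and the convexity of $\mathcal D$, their distance is at most
$$\frac{4\tau\rho}{\kappa n^{-a}}=\frac{4\tau\sqrt n}{\kappa}.$$
Any ball of radius $R$ in $\mathbb R^n$ has standard Gaussian measure at most $(eR^2/n)^{n/2}$, by the formula for its volume. Fubini's theorem gives
$$\mathbb P\big(\xi\in\mathcal D,\ |\nabla(\theta\cdot f)|\le2\tau\rho\big)\le(C_1\tau)^n,\qquad C_1=4\sqrt e/\kappa .$$

Take a $(\tau\rho/B)$-net of the unit sphere with at most $(3B/(\tau\rho))^m$ points. By property 1 and a union bound,
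$$\mathbb P(\xi\in\mathcal D,\ s\le\tau\rho)\le(3Bn^b/\tau)^m(C_1\tau)^n .$$
If also $2C_1\tau\le1$, then $(C_1\tau)^n\le2^{-n}(2C_1\tau)^{3m+3}$. Since $n^{bm}2^{-n}$ is bounded, the probability is at most $C\tau^{2m+3}$. Hence $s>0$ almost everywhere on $\mathcal D$, and
$$\mathbb E\big[1_{\mathcal D}(\rho/s)^{2m+2}\big]\le C.\tag{A.3}$$

**Step 3: integration by parts.** Put $p=m+1$. For $\eta>0$ define
$$\chi=\min\{1,(3-2\|z+h-u_0\|/\delta)_+\}\cdot\min\{1,(s/\eta-1)_+\}.$$
This is a Lipschitz function of $\xi$, with compact support in $\mathcal D\cap\{s\ge\eta\}$. By property 2, $s$ is $C\rho$-Lipschitz on $\mathcal D$. The second factor varies only where $\eta\le s\le2\eta$. Therefore, uniformly in $\eta$,
$$|\nabla\chi|\le C(1+\rho/s)1_{\mathcal D}\quad\text{almost everywhere.}$$

Where $s>0$, write $A=Df$ and let $v_i$ be the $i$-th column of $A^+=A^T(AA^T)^{-1}$. Then $v_i\cdot\nabla f_j=\delta_{ij}$ and $|v_i|\le1/s$. The identity
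$$dA^+=-A^+(dA)A^++(I-A^+A)(dA)^T(AA^T)^{-1}$$
gives $\|Dv_i\|_{\rm HS}\le2\|D^2f\|_{\rm HS}/s^2\le C\rho/s^2$ on $\mathcal D$.

Let $\partial^*V=\xi\cdot V-\operatorname{div}V$ be the adjoint of the gradient for the standard Gaussian measure. Meyer's inequality [20, Section 1.5] states that
$$\|\partial^*V\|_{L^p}\le C_p\big(\||V|\|_{L^p}+\|\|DV\|_{\rm HS}\|_{L^p}\big),$$
with $C_p$ independent of the dimension. Set
$$\Psi_i=\partial^*(\chi v_i)-(p-1)\nabla\chi\cdot v_i .$$
Then $\partial^*(\chi^pv_i)=\chi^{p-1}\Psi_i$. By (A.3),
$$\|\Psi_i\|_{L^p}\le C\big\|1_{\mathcal D}(s^{-1}+\rho s^{-2})\big\|_{L^p}\le C/\rho .$$

Let $\pi(y)=\mathbb E[\chi^p\varphi_\sigma(y-f)]$. We may assume that $\chi$ is not identically zero, so $\pi$ is smooth and positive. Integration by parts gives
$$\partial_i\pi(y)=-\mathbb E[\varphi_\sigma(y-f)\chi^{p-1}\Psi_i],$$
and Hölder's inequality gives
$$|\partial_i\pi(y)|^p\le\pi(y)^{p-1}\,\mathbb E[\varphi_\sigma(y-f)|\Psi_i|^p].$$
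Integrating in $y$, we find that $g=\pi^{1/p}$ satisfies $\|g\|_{L^p(\mathbb R^m)}\le1$ and $\|\nabla g\|_{L^p(\mathbb R^m)}\le C/\rho$. Since $p>m$, the Gagliardo–Nirenberg inequality [19] yields
$$\|\pi\|_\infty=\|g\|_\infty^p\le C\|g\|_p^{p-m}\|\nabla g\|_p^m\le C\rho^{-m}.$$
Let $\eta\downarrow0$. Monotone convergence proves the lemma. ∎

*Proof of Theorem 2.3.* The balls supplied by Lemma A.1 cover a set of full prior measure. Since $X$ is separable, countably many of them have the same union. Let $G$ be a finite union of these balls with $\mu_0(G)\ge1-\eta$.

Fix one ball, and apply the lemma with $U=\operatorname{span}\{e_1,\dots,e_n\}$. Relative to $E$, the tail $\sum_{k>n}\sqrt{t_k}\xi_ke_k$ has covariance at least $t$ times the projection onto $W$. Its law is therefore that of $h'+h$, where $h\sim N(0,tI_W)$ and $h'$ is an independent Gaussian vector in $X$. Condition on $\xi_1,\dots,\xi_n$ and $h'$, and use the lemma, which is uniform in the shift. Integrating over $A$ and summing over the balls completes the proof. ∎

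### A.2 Proof of Theorem 2.4 (lower bound)

**Typical data.** Take $G$ from Theorem 2.3 with $\eta=\varepsilon^2/8$. Choose $R$ with $\mathbb P(|\zeta|>R)\le\varepsilon^2/8$, and put
$$S_y=\{u\in G:\ |y-\mathcal F(u)|\le R\sigma\}.$$
Since $\mu^y$ is the conditional law of $u^\dagger$,
$$\mathbb E\,\mu^y(S_y^c)=\mathbb P(u^\dagger\notin S_y)\le\varepsilon^2/4 .$$
Next choose a ball $B\subset\mathbb R^m$ with $\mathbb P(y\notin B)\le\varepsilon/4$ for all $\sigma\le1$. With $c_0=\varepsilon/(4\operatorname{vol}B)$,
$$\mathbb P(Z(y)<c_0)\le\varepsilon/4+c_0\operatorname{vol}B=\varepsilon/2.\tag{A.4}$$
By Markov's inequality, with probability at least $1-\varepsilon$,
$$\mu^y(S_y)\ge1-\varepsilon/2\qquad\text{and}\qquad Z(y)\ge c_0.\tag{A.5}$$
Fix such a $y$.

**Components of small rank.** We have $1_{S_y}\le C\sigma^m1_G\,\varphi_\sigma(y-\mathcal F)$. Theorem 2.3 with $t=1/2$ gives
$$\nu(S_y)\le C(\sigma n^b)^m\qquad\text{if }r(\nu)\le n,\quad 1\le n<\infty.\tag{A.6}$$
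Integrating over the mixing distribution proves (a). It also proves (b) when $L=n$.

**Components of large rank.** Let $\nu$ have the form (2.2) with $1\le r=r(\nu)<\infty$. Define
$$B_\nu=\Big\{u:\ \sum_{k\le r}\hat e_k(u-z)^2\le\tfrac34r\Big\}.$$
Under $\nu$, these coordinates are independent centered Gaussians of variance below $1/2$. Under $\mu_0$, they are independent Gaussians of variance $1$. Shifting a standard Gaussian can only decrease the probability of a centered ball. The chi-square Chernoff bounds therefore give
$$\nu(B_\nu^c)\le e^{-cr},\qquad\mu_0(B_\nu)\le e^{-cr}.$$

The event $B_\nu$ depends only on the first $r$ coordinates. We can thus apply Theorem 2.3 to $\nu$, and also to $\mu_0$ written in the same basis. Using $Z(y)\ge c_0$, we obtain
$$\nu(S_y\setminus B_\nu)\le C\sigma^mr^{bm}e^{-cr}\le C'\sigma^m,\tag{A.7}$$
$$\mu^y(G\cap B_\nu)\le Cr^{bm}e^{-cr}\le C'e^{-cr/2}.\tag{A.8}$$

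**Conclusion.** Let $q=\sum_{j\le M}w_j\nu_j$ with $M<\infty$. Set $n_*=\lceil C_2\log M\rceil$, where $C_2$ is so large that $MC'e^{-cn_*/2}\le\varepsilon/2$ for all $M\ge3$. Let $N_0$ be a $\mu_0$-null Borel set carrying all singular components. Put
$$A=S_y\setminus\Big(N_0\cup\bigcup_{n_*<r(\nu_j)<\infty}B_{\nu_j}\Big).$$
By (A.5) and (A.8), $\mu^y(A)\ge1-\varepsilon$. By (A.6) and (A.7), every component gives $A$ mass at most $C(\sigma n_*^b)^m$. This proves (b) when $L=\log M$. ∎

### A.3 Proof of Lemma 2.5 (splitting of the prior)

Put $\eta'=\eta/5$ and $s_k=\min\{1,(k/\ell)^a\}$. With independent standard normal variables $\xi_k,\xi_k'$, define
$$z=\sum_{k\le\ell}\sqrt{1-s_k}\,\xi_k'\psi_k,\qquad h=\sum_{k\ge1}\sqrt{s_k}\,\xi_k\psi_k .$$
Then $z+h\sim\mu_0$. Let $\nu_z$ be the law of $z+h$ given $z$.

**Linearization.** Let $R_0=\mathbb E\|z+h\|/\eta'$. By Jensen's and Markov's inequalities, each of $\|z\|$ and $\|h\|$ exceeds $R_0$ with probability at most $\eta'$. Choose $R\in[R_0,2R_0]$ with $\mathbb P(\|h\|=R)=0$. Write $\mathbb E'$ and $\operatorname{Var}'$ for expectation and variance in $h$, conditional on $\|h\|\le R$.

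A standard Gaussian conditioned on a convex set satisfies the Poincaré inequality with constant $1$ [8]. Apply this to the partial sums of $h$, and pass to the limit by dominated convergence. For $g\in C^1(X)$ with derivative bounded on bounded sets, we get
$$\operatorname{Var}'g(h)\le\sum_ks_k\,\mathbb E'(Dg(h)\psi_k)^2.\tag{A.9}$$

For $\|z\|\le R$, define
$$\mathcal F_z(u)=\mathbb E'\mathcal F(z+h)+\big(\mathbb E'D\mathcal F(z+h)\big)(u-z).$$
For other $z$, put $\mathcal F_z=0$. Let $F$ and $F_z$ be corresponding scalar components of $\mathcal F$ and $\mathcal F_z$. By symmetry, $\mathbb E'h=0$. For $\|z\|\le R$, two applications of (A.9) give
$$\mathbb E'\big|(F-F_z)(z+h)\big|^2\le\sum_ks_k\operatorname{Var}'\big(DF(z+h)\psi_k\big)\le\mathbb E'\sum_{k,l}s_ks_l\big(D^2F(z+h)[\psi_k,\psi_l]\big)^2 .$$

The matrix $B_{kl}=D^2F(z+h)[\psi_k,\psi_l]/\sqrt{\lambda_k\lambda_l}$ is symmetric. By Assumptions 2.1(a),(b), its rows have $\ell^2$ norm at most a constant, since $\|z+h\|\le4R_0$. The numbers $x_k=s_k\lambda_k$ satisfy $x_k\le\min\{\ell^{-a},k^{-a}\}$. Using $2x_kx_l\le x_k^2+x_l^2$,
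$$\sum_{k,l}x_kx_lB_{kl}^2\le C\sum_kx_k^2\le2C\ell^{1-2a}=2C\ell^{-2b}.$$
Chebyshev's inequality now gives, for $C_0$ large enough,
$$\mathbb E_z\,\nu_z\big(|\mathcal F-\mathcal F_z|>C_0\ell^{-b}\big)\le3\eta'.\tag{A.10}$$

**Finitely many centers.** We use the random covering argument of Wyner [24]. Write $u_k,z_k$ for coordinates in the basis $\{\psi_k\}$. Since $\ell^\ell/\ell!\le e^\ell$,
$$\frac{d\nu_z}{d\mu_0}(u)=\prod_{k\le\ell}s_k^{-1/2}\exp\Big(\frac{u_k^2}2-\frac{(u_k-z_k)^2}{2s_k}\Big)\le\exp\Big(\frac{a\ell}2+\frac12\sum_{k\le\ell}u_k^2\Big).$$
For fixed $u$, this density has mean $1$ over $z$. The set $\{\sum_{k\le\ell}u_k^2\le\ell/\eta'\}$ has prior measure at least $1-\eta'$. On this set, the variance of the density over $z$ is at most $V=e^{(a+1/\eta')\ell/2}$.

Take $M_0=\lceil V/\eta'^2\rceil$ independent copies of $z$. The average of their densities has expected absolute deviation from $1$ at most $\eta'$ on that set, and at most $2$ elsewhere. The expected total variation error is thus at most $2\eta'$.

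Together with (A.10), the sum of the two errors in the lemma has expectation at most $5\eta'=\eta$. Some realization therefore satisfies both bounds. Enlarging $C_0$ gives $M_0\le e^{C_0\ell}$. ∎

### A.4 Proofs of Theorems 2.6 and 2.7 (upper bound and sharp order)

*Proof of Theorem 2.6.* Apply Lemma 2.5 with $\eta=\varepsilon^2/8$. Put $C_3=\max\{C_0,m+1\}$ and $\ell=\lfloor L/C_3\rfloor$.

If $\ell=0$, take $q^y=\mu_0$. By (A.4), $\mu^y\le C\sigma^{-m}\mu_0$ with probability at least $1-\varepsilon$. This suffices because $L<C_3$. The condition $\sigma L^b\ge C$ excludes this case when $C$ is large.

Suppose now that $\ell\ge1$, so that $\ell\ge L/(2C_3)$. Let $q^y$ be the output of Algorithm 1. It has at most $e^{C_0\ell}\le M$ components. Each is equivalent to the prior, with a covariance update of rank at most $\ell+m\le L\le n$. Hence $q^y\in\mathrm{GM}(M,n)$.

Put $\Delta=C_0\ell^{-b}$. We compare three joint laws.

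- Under $P$, the pair $(u,y)$ follows (2.1).
- Under $P'$, an index $j$ is uniform, $u\sim\nu_j$, and $y=\mathcal F(u)+\sigma\zeta$.
- Under $\widetilde P$, the pair $(j,u)$ has the same law as under $P'$, and $y=\mathcal F_j(u)+\tau\zeta$.

The conditional law of $u$ given $y$ under $\widetilde P$ is $q^y$. The $(u,y)$-marginals of $P$ and $P'$ are within $\eta$ in total variation.

Choose $R$ with $\mathbb P(|\zeta|>R)\le\eta$. Outside an event of $P'$-probability at most $2\eta$, we have $|y-\mathcal F_j(u)|\le R\sigma+\Delta\le(R+1)\tau$. There,
$$\frac{dP'}{d\widetilde P}=\frac{\varphi_\sigma(y-\mathcal F(u))}{\varphi_\tau(y-\mathcal F_j(u))}\le K_0:=(\tau/\sigma)^me^{(R+1)^2/2}.$$
Thus, for the $(u,y)$-marginals, the positive part of $P-K_0\widetilde P$ has mass at most $3\eta$.

Let $\widetilde Z$ be the density of $y$ under $\widetilde P$. Put $K=K_0/\eta$ and $e(y)=(\mu^y-Kq^y)_+(X)$. Where $Z(y)\ge\eta\widetilde Z(y)$,
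$$Z(y)e(y)\le\big(Z(y)\mu^y-K_0\widetilde Z(y)q^y\big)_+(X).$$
The right side integrates to at most $3\eta$. The remaining data have $P$-probability at most $\eta$. Hence $\mathbb E\,e(y)\le4\eta$, and $e(y)\le\varepsilon$ with probability at least $1-\varepsilon$. On this event,
$$K_\varepsilon(\mu^y,q^y)\le K\le C\max\{1,(\sigma L^b)^{-m}\}.$$

If $\sigma L^b$ is sufficiently large, then $\Delta\le\eta\sigma$ and $\tau=\sigma$. Two Gaussians with covariance $\sigma^2I_m$ and means at distance at most $\Delta$ are within $\Delta/\sigma$ in total variation. So $d_{\rm TV}(P',\widetilde P)\le2\eta$, and the $(u,y)$-marginals satisfy $d_{\rm TV}(P,\widetilde P)\le3\eta$. The identity
$$Z(\mu^y-q^y)=(Z\mu^y-\widetilde Zq^y)+(\widetilde Z-Z)q^y$$
gives $\mathbb E\,d_{\rm TV}(\mu^y,q^y)\le6\eta$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.7.* Insert the set from Theorem 2.4(b) into the definition of $K_\varepsilon$. This gives
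$$1-2\varepsilon\le C\,K_\varepsilon(\mu^y,q)\,(\sigma L^b)^m .$$
Together with $K_\varepsilon\ge1$ and Theorem 2.6, this proves (a).

For (b), take $n=\infty$. If $K_\varepsilon=1$, the same inequality gives $\log\max\{M_\varepsilon(y),3\}\ge c\sigma^{-1/b}$. For small $\sigma$ this is the stated lower bound. The total variation statement of Theorem 2.6 gives the upper bound. ∎

### A.5 Proof of Theorem 2.9 (SMC-GM and pCN-GM)

Fix $y$ satisfying (A.5). Part (a) follows from Theorem 2.4(b).

For (b), Theorem 2.4(a) gives $\mathbb E\mu^N(S_y)=\mathbb E\,q(S_y)\le C(\sigma n^b)^m$. The set $S_y$ does not depend on the randomness of the algorithm. We may therefore take $f=1_{S_y}$ in the definition of $d$ and apply Jensen's inequality.

For (c), write $Q=\sum_jw_jQ_j$. Let $r_j$ be the contraction rank of $\mathcal N(z_j,\mathcal C_j)$, and put $n_*=\lceil C_4\log(M/\sigma)\rceil$. If $r_j\le n_*$, Theorem 2.3 with $t=\beta^2/2$ gives
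$$Q_j(u,S_y)\le C(\sigma n_*^b)^m\qquad\text{for all }u\in X .$$

If $r_j>n_*$, use the basis (2.2) of that component to define
$$B_j=\Big\{v:\ \sum_{k\le r_j}\hat e_k\big(v-(1-\gamma)z_j\big)^2\le(1-\beta^2/4)\,r_j\Big\}.$$
Under $\mu_0Q_j$, these coordinates are independent centered Gaussians with variances $\gamma^2+\beta^2t_k\le1-\beta^2/2$. As in Appendix A.2, both $\mu_0(B_j)$ and $(\mu_0Q_j)(B_j^c)$ are at most $e^{-c(\beta)r_j}$. Since $\mu^y\le C\sigma^{-m}\mu_0$, a large enough $C_4$ ensures that
$$\mu^y(B_j)\le\frac{\varepsilon}{4M},\qquad(\mu^yQ_j)(B_j^c)\le\frac\varepsilon{4M}.$$

Let $A=S_y\setminus\bigcup_{r_j>n_*}B_j$. Then
$$\mu^y(A^c)\le3\varepsilon/4,\qquad(\mu^yQ)(A)\le\varepsilon/4+C(\sigma n_*^b)^m .$$
If a proposal is accepted, then either the proposal lies in $A$ or the next state lies in $A^c$. At stationarity these have laws $\mu^yQ$ and $\mu^y$, respectively. Adding the two bounds proves (c). ∎

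### A.6 Proof of Theorem 3.1 (curvature of Darcy flow)

In Steps 1–3, constants are uniform for $u$ in bounded subsets of $X$. The bracket $\langle\cdot,\cdot\rangle$ denotes the unweighted $L^2(\Omega)$ pairing.

Extend $u$ evenly, and solutions and sources oddly, across the faces of the cube. The coefficient $e^u$ remains Hölder continuous, and the extended equation holds on $\mathbb R^d$. We can therefore use the interior Schauder estimate [13, Chapter 5; 14, Chapter 8] up to the boundary. It states that, if $\nabla\cdot(e^u\nabla v)=0$ in $B(x,2\varrho)$ with $\varrho\le\sqrt d$, then
$$\sup_{B(x,\varrho)}|\nabla v|+\varrho^s[\nabla v]_{C^s(B(x,\varrho))}\le C\varrho^{-d/2}\|\nabla v\|_{L^2(B(x,2\varrho))}.\tag{A.11}$$
The version with a bounded source gives $\|\nabla w\|_{C^s(\overline\Omega)}\le C$. The map that folds $\mathbb R^d$ back onto $\overline\Omega$ is $1$-Lipschitz.

**Step 1: a weighted bound.** For a vector field $g\in L^2(\Omega)$, let $T_ug=\nabla v$, where $v\in H_0^1(\Omega)$ solves
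$$\langle e^u\nabla v,\nabla\phi\rangle=\langle g,\nabla\phi\rangle\qquad\text{for all }\phi\in H_0^1(\Omega).$$
The operator $T_u$ is bounded and symmetric on $L^2$, and it annihilates divergence-free fields. Its definition also gives
$$T_u(e^u\nabla\phi)=\nabla\phi\quad(\phi\in H_0^1),\qquad T_{u'}=T_u-T_u(e^{u'}-e^u)T_{u'}.\tag{A.12}$$

Let $L^2_{i,\vartheta}=L^2(\Omega,|x-x_i|^{-\vartheta}dx)$. We claim that $T_u$ is bounded on $L^2_{i,\vartheta}$ for $|\vartheta|<d$, as in Stein's theorem on power weights [23]. Define
$$A_j=\{x\in\Omega:\ 2^{-j}\sqrt d<|x-x_i|\le2^{1-j}\sqrt d\},\qquad j\ge1.$$
If $g$ is supported in $A_k$, the reflected solution satisfies the homogeneous equation in $B(x_i,2^{-k}\sqrt d)$. For $j\ge k+2$, (A.11) therefore gives
$$\|1_{A_j}T_u1_{A_k}\|_{L^2\to L^2}\le C2^{-|j-k|d/2}.$$
By symmetry and $L^2$ boundedness, this holds for all $j,k$. The weight multiplies the bound by at most $C2^{|j-k||\vartheta|/2}$. The result is summable in $j-k$, so Schur's test proves the claim.

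For negative $\vartheta$, the operator is extended by density. It remains symmetric for the pairing of $L^2_{i,\vartheta}$ with $L^2_{i,-\vartheta}$. By (A.12) and a Neumann series, $u\mapsto T_u$ is smooth in operator norm on each of these spaces.

**Step 2: the adjoint fields.** Let
$$\Gamma_i(x)=\frac{x_i-x}{|S^{d-1}|\,|x_i-x|^d}.$$
Then $v(x_i)=\langle\Gamma_i,\nabla v\rangle$ for Lipschitz $v$ vanishing on $\partial\Omega$ [14, Lemma 7.14]. Since $\Gamma_i\in L^2_{i,1-d}$, we may define
$$P_i=T_u\Gamma_i\in L^2_{i,1-d}.$$

The field $\Gamma_i$ is divergence-free away from $x_i$. Approximate it in $L^2_{i,1-d}$ by $\Gamma_i1_{\{|x-x_i|>\epsilon\}}$. Apply (A.11) to the corresponding solutions on $B(x,|x-x_i|/2)$, and let $\epsilon\to0$. This gives locally uniform $C^s$ bounds for $P_i$ on $\overline\Omega\setminus\{x_i\}$, and
$$|P_i(x)|\le C|x-x_i|^{-d/2}\,|x-x_i|^{-(d-1)/2}=C|x-x_i|^{1/2-d}.\tag{A.13}$$

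**Step 3: conditions (a) and (b).** Take
$$Y=L^2(\Omega,\omega\,dx),\qquad\omega(x)=\sum_{i=1}^m|x-x_i|^{1/4-d}.$$
The weight is integrable, so $X$ embeds continuously in $Y$.

The Birman–Solomyak theorem [5] states that, for $\alpha>d/2$ and a finite Borel measure on the cube, the embedding of $H^\alpha(\Omega)$ into $L^2$ of that measure has singular values $O(k^{-\alpha/d})$. The space $E=\operatorname{dom}(I-\Delta)^{\alpha/2}$ embeds continuously in $H^\alpha(\Omega)$. The singular value decomposition of $E\to Y$ therefore gives (a) with $a=2\alpha/d$, after rescaling the norm of $Y$.

Choose a bounded field $g_0$ with $-\nabla\cdot g_0=f$, for instance by integrating $f$ in one coordinate. Then $\nabla w=T_ug_0$ and
$$w(x_i)=\langle\Gamma_i,T_ug_0\rangle,\qquad g_0\in L^2_{i,d-1}.$$
By Step 1, $\mathcal F$ is smooth. Expanding (A.12) to second order gives, with $P=\sum_i\theta_iP_i$,
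$$\theta\cdot D^2\mathcal F(u)[h,h]=-\langle P,e^uh^2\nabla w\rangle+2\big\langle e^uhP,\ T_u(e^uh\nabla w)\big\rangle.\tag{A.14}$$

The following three maps are continuous in $u$, and bounded on bounded sets:

- $u\mapsto T_u$, in the operator norm on vector fields in $Y$. This follows from Step 1.
- $u\mapsto\nabla w$, in $L^\infty$. This map is continuous in $L^2$ and bounded in $C^s$, so the Arzelà–Ascoli theorem applies.
- $u\mapsto P_i/\omega$, in $L^\infty$. Away from $x_i$ the same argument applies. Near $x_i$, (A.13) gives the uniform bound $C|x-x_i|^{1/4}$.

Polarize (A.14), write $P=(P/\omega)\,\omega$, and apply the Cauchy–Schwarz inequality in $Y$. The three facts then give (b).

**Step 4: condition (c).** Fix $u\in X$ and a unit vector $\theta$. For $\phi\in C_c^\infty(\Omega)$, symmetry and (A.12) give
$$\langle P,e^u\nabla\phi\rangle=\sum_i\theta_i\phi(x_i).$$
The points $x_i$ are distinct, so $P$ is nonzero on some open subset of $\Omega\setminus\{x_1,\dots,x_m\}$. The gradient $\nabla w$ cannot vanish identically there, by the assumption on $f$. Choose a point $x_0$ in this set at which both $A=\nabla w(x_0)$ and $B=P(x_0)$ are nonzero.

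There is a unit vector $\mathbf e$ with
$$\varkappa:=2(A\cdot\mathbf e)(B\cdot\mathbf e)-A\cdot B\ne0 .$$
Indeed, take $\mathbf e$ parallel to $A$ if $A\cdot B\ne0$, and parallel to $A+B$ otherwise.

Let $\eta\in(0,1)$. Choose a nonzero $\phi_0\in C_c^\infty((0,1)^d)$ with
$$\|\nabla\phi_0-\mathbf e\,\partial_{\mathbf e}\phi_0\|_2\le\eta\|\partial_{\mathbf e}\phi_0\|_2 .$$
A bump function multiplied by $\cos(\Lambda\,\mathbf e\cdot x)$ has this property for large $\Lambda$. Choose also a small cube around $x_0$, compactly contained in $\Omega\setminus\{x_1,\dots,x_m\}$, on which $e^u$, $\nabla w$ and $P$ vary by at most $\eta$.

Divide this cube into $N^d$ equal subcubes, and place a rescaled copy of $\phi_0$ in each. Let $\phi$ range over the span of these copies. The functions $h=\partial_{\mathbf e}\phi$ form an $N^d$-dimensional subspace $V_N\subset E$.

Below, $O(\eta)$ denotes a field of $L^2$ norm at most $C\eta\|h\|_2$, with $C$ independent of $\eta$ and $N$. Since the supports are disjoint, $\nabla\phi=h\,\mathbf e+O(\eta)$. The field
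$$H=A\,\partial_{\mathbf e}\phi-\mathbf e\,(A\cdot\nabla\phi)$$
is divergence-free, and $hA=H+(A\cdot\mathbf e)\nabla\phi+O(\eta)$. Therefore
$$e^uh\nabla w=e^{u(x_0)}H+(A\cdot\mathbf e)\,e^u\nabla\phi+O(\eta).$$
Using $T_uH=0$ and (A.12), we obtain
$$T_u(e^uh\nabla w)=(A\cdot\mathbf e)\,h\,\mathbf e+O(\eta).$$
Substitution in (A.14) yields
$$\big|\theta\cdot D^2\mathcal F(u)[h,h]-e^{u(x_0)}\varkappa\|h\|_2^2\big|\le C\eta\|h\|_2^2 .$$
Fix $\eta$ small enough. Then $|\theta\cdot D^2\mathcal F(u)[h,h]|\ge c\|h\|_2^2$ on $V_N$, for every $N\ge1$.

It remains to compare norms. Let $j\ge\alpha/2$ be an integer. Scaling and disjointness of the supports give $\|(I-\Delta)^jh\|_2\le CN^{2j}\|h\|_2$ on $V_N$. Hölder's inequality in the eigenbasis of $\Delta$ then gives $\|h\|_E\le CN^\alpha\|h\|_2$. Hence
$$|\theta\cdot D^2\mathcal F(u)[h,h]|\ge cN^{-2\alpha}\|h\|_E^2,\qquad h\in V_N .$$
For given $k$, take $N=\lceil k^{1/d}\rceil$ and any $k$-dimensional subspace of $V_N$. This proves (c) with $a=2\alpha/d$. ∎
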